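# High-Probability Guarantees for the Compatibility of True Bivariate Causal Statements

Claude

*Autonomous unpublished manuscript*

## Abstract

Jahn and Janzing (2026) reject a list of linear bivariate causal statements when its compatibility score is negative. Their main theorem says that true statements about a random model have a positive score in expectation, which does not limit how often they are rejected. We strengthen it to a bound on the rejection probability, valid under the same assumptions whenever the causal coefficients have eighth moments. For $n$ variables with comparable noise variances and arbitrary confounding, this probability is $O(1/n)$ on random graphs of bounded average degree. For dense coefficients of scale $\sigma$, it is $O(n^{-3}\sigma^{-4}+n\sigma^4)$, and we show that both resulting thresholds, $n^{-3/4}$ and $n^{-1/4}$, are sharp. For Gaussian coefficients of any fixed variance at least one, a different argument shows that rejection is exponentially unlikely. In that regime we also obtain a guarantee for the standardized score, whose expectation can be negative in general.

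## 1. Introduction

Causal claims made by experts or language models can rarely be compared with an experiment. One can still ask whether they fit together. Faller et al. (2024) developed this idea for causal graphs learned on different subsets of variables. Jahn and Janzing (2026) carried it over to lists of pairwise linear effects. Such a list determines a multivariate model, and their *confounding postulate* demands that this model contain no more confounding than its bivariate marginals. A list that violates the postulate receives a negative *compatibility score* and counts as falsified. Anyone who applies this rule needs to know: how often does it falsify the truth?

To our knowledge, the only available guarantee is Theorem 2.9 of Jahn and Janzing (2026): if the causal coefficients are independent and centered, true statements have a positive expected score. They support the corresponding high-probability claim by simulations. The gap matters, because the score is a polynomial whose degree grows with the number of variables, so rare models can dominate its mean. Concentration of measure has been used to detect confounding in a single high-dimensional regression (Janzing and Schölkopf, 2018), but there the random coefficients are not multiplied along paths. Near-cancellations between paths are known to be common in random linear models (Uhler et al., 2013).

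We first prove a tail bound for the score that allows each coefficient to have its own, possibly asymmetric, distribution. It yields high-probability guarantees for sparse models and for dense models with weak coefficients. Controlling moments through collisions of paths is an idea from the study of directed polymers (Bolthausen, 1989) and products of random matrices (Hanin and Nica, 2020). We then treat strong coefficients, where total effects grow exponentially at a rate found by Viswanath and Trefethen (1998) in the standard Gaussian case. We prove that multivariate confounding grows at a strictly smaller exponential rate than bivariate confounding.

Second, we show where the postulate fails. Even with i.i.d. Gaussian coefficients, true statements can be rejected with non-vanishing probability at both ends of our weak-coefficient range. In particular, making all causal effects stronger can make the test less reliable.

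## 2. Compatibility in Random Linear Models

### 2.1. Structural Equations and Paths

We consider linear structural equation models $\mathbf X=\Gamma\mathbf X+\mathbf N$ on $n\ge3$ variables, with $\Gamma$ strictly lower-triangular. The noise covariance $\Omega$ may have off-diagonal entries, which represent hidden confounding. The true bivariate statements are the entries of $A=(I-\Gamma)^{-1}$, and $\Sigma=A\Omega A^\top$ is the covariance of $\mathbf X$.

A *path* is a nonempty set $P=\{t_0<\dots<t_m\}\subseteq\{1,\dots,n\}$. It has source $s(P)=t_0$, end $t_m$, edges $t_{r}\to t_{r+1}$ and coefficient $\Gamma^P=\prod_r\Gamma_{t_{r+1}t_r}$. Expanding $A$ gives

$$\Sigma_{ij}=\sum_{P\text{ ends at }i,\ Q\text{ ends at }j}\Omega_{s(P)s(Q)}\Gamma^P\Gamma^Q.\tag{1}$$

For $i<j$, call $(P,Q)$ *direct* if $i\in Q$, *disjoint* if $P\cap Q=\emptyset$, and *forked* otherwise. The direct pairs contribute $A_{ji}\Sigma_{ii}$ to (1). Let $\varepsilon_{ij}$ be the contribution of the disjoint pairs. Cutting each forked pair at its largest common vertex shows that the forked pairs contribute

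$$B_{ij}=\sum_{k<i}\ \sum_{\substack{P:k\leadsto i,\ Q:k\leadsto j\\P\cap Q=\{k\}}}\Sigma_{kk}\Gamma^P\Gamma^Q.\tag{2}$$

This is the path decomposition of Wright (1934).

### 2.2. Compatibility Score

Put $R_{ij}=\Sigma_{ij}-A_{ji}\Sigma_{ii}$, so that $R_{ij}=B_{ij}+\varepsilon_{ij}$ for $i<j$.

**Definition 2.1** (Jahn and Janzing, 2026). The bivariate and multivariate amounts of confounding of a pair $i<j$ are $R_{ij}^2$ and $\varepsilon_{ij}^2$. The compatibility score and its standardized version are

$$\operatorname{comp}=\sum_{i<j}(R_{ij}^2-\varepsilon_{ij}^2),\qquad \operatorname{comp}^{\rm std}=\sum_{i<j}\frac{R_{ij}^2-\varepsilon_{ij}^2}{\Sigma_{ii}\Sigma_{jj}}.$$

**Assumption 2.2.** The matrix $\Omega$ is positive definite. The coefficients $\Gamma_{jk}$, $j>k$, are independent, with mean zero and positive variance.

Jahn and Janzing prove $\mathbb E[\operatorname{comp}]>0$ under this assumption, with integrability left implicit. They also allow $\Omega$ to be random and independent of $\Gamma$. We keep $\Omega$ fixed, which covers their setting by conditioning.

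## 3. Compatibility with High Probability

### 3.1. A General Tail Bound

Give each path the weight $w(P)=\Omega_{s(P)s(P)}(\Gamma^P)^2$.

**Definition 3.1** (linked paths). A tuple $\mathbf P$ of paths is *linked* if the union of the paths is a connected graph in which some vertex has at least two outgoing edges. Let $\nu(\mathbf P)$ be the number of vertices that lie on two or more of the paths. With $K=5^{16}$, define

$$F=\sum_{(P,Q)\text{ forked}}\mathbb Ew(P)\,\mathbb Ew(Q),\qquad Y=\sum_{\mathbf P=(P_1,\dots,P_4)\text{ linked}}K^{\nu(\mathbf P)}\,\mathbb E\prod_{a=1}^4w(P_a).$$

Thus $F$ is the total strength of the observed back-door paths, while $Y$ measures how much paths overlap. Neither depends on the off-diagonal entries of $\Omega$.

**Theorem 3.2.** *Under Assumption 2.2, if the coefficients have finite fourth moments, then $\mathbb E[\operatorname{comp}]\ge F>0$. If they have finite eighth moments, then also $\operatorname{Var}(\operatorname{comp})\le2Y$, and hence*

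$$\Pr[\operatorname{comp}\le F/2]\le 8Y/F^2.$$

The bound on the mean uses the orthogonality argument of Jahn and Janzing. The variance is a sum over eight paths, which we reduce to a sum over four doubled paths by rounding a flow. Appendix B contains all proofs.

Some dependence on the distribution is unavoidable. Centered independent coefficients can equal any prescribed nonzero values with probability close to one, including those of the negative-score example in Figure 1 of Jahn and Janzing (2026).

### 3.2. Sparse and Weak Coefficients

**Theorem 3.3.** *Let Assumption 2.2 hold, with $1\le\Omega_{jj}\le V$ for all $j$. Let $0<\sigma\le1$ and $\kappa\ge1$. There is a constant $C=C(\kappa,V)$ with the following properties.*

1. *If $\mathbb E\Gamma_{jk}^2\ge\sigma^2$ and $\mathbb E\Gamma_{jk}^{2r}\le\kappa\sigma^2$ for all $j>k$ and $r=1,\dots,4$, then*
$$\Pr[\operatorname{comp}\le0]\le \frac{Ce^{Cn\sigma^2}}{n^3\sigma^4}.$$
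2. *If $\mathbb E\Gamma_{jk}^2=\sigma^2$ and $\mathbb E\Gamma_{jk}^8\le\kappa\sigma^8$ for all $j>k$, then*
$$\Pr[\operatorname{comp}\le0]\le C\Big(\frac1{n^3\sigma^4}+n\sigma^4\Big).$$

For example, let each coefficient be standard normal with probability $d/n$ and zero otherwise. For every fixed $d$, part 1 bounds the rejection probability by $O(1/n)$. Part 2 gives a vanishing bound for $n^{-3/4}\ll\sigma\ll n^{-1/4}$. The noise correlations are unrestricted in both parts.

### 3.3. Strong Coefficients

For dense coefficients of constant size, paths collide too often for the preceding argument. We compare typical growth rates instead.

**Theorem 3.4.** *Fix $\sigma\ge1$ and $V\ge1$. Let the coefficients be i.i.d. $\mathcal N(0,\sigma^2)$, and let $1\le\Omega_{jj}\le V$ for all $j$.*

1. *There are $c,C>0$, independent of $n$ and $\Omega$, such that with probability at least $1-Ce^{-cn}$,*
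$$\sum_{i<j}\varepsilon_{ij}^2<e^{-cn}\sum_{i<j}R_{ij}^2,\quad\text{and in particular}\quad\operatorname{comp}>0.$$
2. *Part 1 also holds for $\Gamma_{jk}=\sigma\xi_{jk}$, where the $\xi_{jk}$ are independent and centered, with variances at most one and densities at most $L$, provided that $\sigma\ge\sigma_0(L)$.*
3. *In the Gaussian case, $\Pr[\operatorname{comp}^{\rm std}>0]\to1$ as $n\to\infty$, uniformly over $I\preceq\Omega\preceq VI$.*

So the multivariate model retains only an exponentially small share of the confounding in its marginals.

The standard Gaussian case is delicate. For $g\sim\mathcal N(0,1)$, our lower bound on the growth rate of bivariate confounding is $2\mathbb E\log(1+g^2)\approx1.067$. Expected multivariate confounding can grow at the larger rate $\log3\approx1.099$. The proof uses a potential function to show that its typical rate is nevertheless below the bivariate one.

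## 4. Incompatibility of True Statements

### 4.1. Sharp Thresholds

**Theorem 4.1.** *Let the coefficients be i.i.d. $\mathcal N(0,\sigma_n^2)$, with $\sigma_n=O(n^{-1/4})$. Taking the supremum over positive definite correlation matrices,*

$$\sup_\Omega\Pr[\operatorname{comp}\le0]\to0\quad\Longleftrightarrow\quad n^3\sigma_n^4\to\infty\ \text{ and }\ n\sigma_n^4\to0.$$

At the lower threshold, the observed back-door paths are too weak to outweigh their random interference with the hidden ones. At the upper threshold, total effects have log-normal fluctuations, like the matrix products of Hanin and Nica (2020). We show that bivariate confounding can then have the heavier lower tail.

### 4.2. Standardization

Jahn and Janzing state their theorem for $\operatorname{comp}$ and use $\operatorname{comp}^{\rm std}$ in practice. The next result shows that Theorem 3.4(3) needs its own argument.

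**Proposition 4.2.** *Some distribution on three variables satisfies Assumption 2.2 and has $\mathbb E[\operatorname{comp}^{\rm std}]<0$. There are also distributions on $3m$ variables that satisfy Assumption 2.2 and have $\Pr[\operatorname{comp}^{\rm std}<0]\to1$ as $m\to\infty$.*

## 5. Discussion

We replaced positivity of the expected score by bounds on the probability of rejecting true statements. These bounds tolerate arbitrary noise correlations. They require assumptions on the size of the coefficients, and Theorem 4.1 shows that such assumptions cannot be dropped.

Several cases remain open. For Gaussian coefficients, we do not determine what happens when $n^{-1/4}\ll\sigma<1$. We also do not cover the exact simulation design of Jahn and Janzing, which combines a fixed edge probability below one with marginalization and standardization. Finally, our constants are large, so the bounds do not calibrate a test on a handful of variables.

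## Impact Statement

Our results concern the risk of discarding correct causal claims. They show that a negative score can arise without any fine-tuning. They give no assurance that claims with a positive score are correct.

## A. Additional Background

The letter $g$, with or without indices, denotes a standard normal variable. We use the following known facts.

- **(F1)** For $s>0$ and $a\in\mathbb R$, the variable $(sg+a)^2$ stochastically dominates $s^2g^2$. In particular, $\Pr[|sg+a|\le\eta s]\le\eta$.
- **(F2)** For $x>0$, the Mills ratio $\psi(x)=e^{x^2/2}\int_x^\infty e^{-s^2/2}ds$ equals $x\,\mathbb E[(x^2+g^2)^{-1}]$. It satisfies $\psi(x)<4/(3x+\sqrt{x^2+8})$ (Sampford, 1953).
- **(F3)** $\mathbb E\log(1+g^2)=0.53345\ldots$. This is twice the logarithm of the constant $1.305683\ldots$ of Viswanath and Trefethen (1998).
- **(F4)** If independent variables $\xi_k$ have densities at most $L$ and $\sum a_k^2=1$, then $\sum a_k\xi_k$ has density at most $\sqrt2L$ (Rudelson and Vershynin, 2015).
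- **(F5)** A quadratic polynomial $U$ in Gaussian variables satisfies $\mathbb EU^4\le81(\mathbb EU^2)^2$ (hypercontractivity).

## B. Proofs

Constants $c,C>0$ may change from line to line and never depend on $n$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\rho=1+\sigma^2$ and $Z_j=\rho^j/\sigma^2$.

### Proof of Theorem 3.2

**Mean.** We have $\operatorname{comp}=\sum_{i<j}(B_{ij}^2+2B_{ij}\varepsilon_{ij})$. Fix a term $\Sigma_{kk}\Gamma^P\Gamma^Q$ of (2). Let $(P',Q')$ index either a term of $\varepsilon_{ij}$ or a different term of (2) with common source $k'\le k$.

Each vertex has at most one incoming edge in the union of $P'$ and $Q'$. If this union contained all edges of $P$ and $Q$, then $P,Q$ would be final segments of $P',Q'$. This would give $k\in P'\cap Q'$, and the two terms would coincide.

Hence some edge of $P$ or $Q$ occurs exactly once in the four paths. Its coefficient is centered and lies in a row with index larger than $k$. The variances $\Sigma_{kk}$ and $\Sigma_{k'k'}$ depend only on the first $k$ rows, so the two terms are orthogonal. Therefore

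$$\mathbb E[\operatorname{comp}]=\sum_{k<i<j}\mathbb E[\Sigma_{kk}^2]\sum_{\substack{P:k\leadsto i,\ Q:k\leadsto j\\P\cap Q=\{k\}}}\mathbb E(\Gamma^P)^2\,\mathbb E(\Gamma^Q)^2.$$

Distinct paths ending at $k$ have orthogonal coefficients, so $\mathbb E\Sigma_{kk}=\sum_{P\text{ ends at }k}\mathbb Ew(P)$. Replacing $\mathbb E[\Sigma_{kk}^2]$ by its lower bound $(\mathbb E\Sigma_{kk})^2$ thus gives exactly $F$. The pair $(\{1,2\},\{1,3\})$ shows that $F>0$.

**Expansion of the variance.** By (1), the score is a sum of monomials indexed by two non-direct pairs with the same ends $i<j$, at least one of which is forked. Each such quadruple of paths is linked.

The covariance of two monomials $U,U'$ vanishes unless they share an edge and no edge occurs exactly once among their eight paths $\mathbf Q=(Q_1,\dots,Q_8)$. In the remaining case, $\mathbf Q$ is linked. Using $|\Omega_{ab}|\le\sqrt{\Omega_{aa}\Omega_{bb}}$, and $\mathbb E|x|^a\,\mathbb E|x|^b\le\mathbb E|x|^{a+b}$ for each coefficient $x$, we get

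$$|\operatorname{Cov}(U,U')|\le2m(\mathbf Q),\qquad m(\mathbf Q):=\mathbb E\prod_{a=1}^8w(Q_a)^{1/2}.$$

Group these tuples by their ends $(i,j,i',j')$ and their union graph $H$, and let $\mathcal T$ be one group. We will find a quadruple $\mathbf P$ with ends $(i,j,i',j')$ and union $H$ such that

$$\sum_{\mathbf Q\in\mathcal T}m(\mathbf Q)\le K^{\nu(\mathbf P)}\,\mathbb E\prod_{a=1}^4w(P_a).\tag{3}$$

Different groups give different linked quadruples. So (3) implies $\operatorname{Var}(\operatorname{comp})\le2Y$, and Chebyshev's inequality finishes the proof.

**Reduction to one tuple.** Let $h(\mathbf Q)$ count the vertices on at least three paths of $\mathbf Q$. Every edge of $H$ is used at least twice, so in-degrees in $H$ are at most four.

Grow eight random paths backwards from the prescribed ends, visiting the vertices in decreasing order:

- At a vertex holding at least three paths, each path independently makes a uniform choice among stopping and the incoming edges of $H$. There are at most five options.
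- At any other vertex, all paths present take the first incoming edge of $H$, or stop if there is none.

Every $\mathbf Q\in\mathcal T$ obeys the second rule, since none of its edges is used only once. It is therefore produced with probability at least $5^{-8h(\mathbf Q)}$. Thus $\sum_{\mathcal T}5^{-8h(\mathbf Q)}\le1$, which gives

$$\sum_{\mathbf Q\in\mathcal T}m(\mathbf Q)\le\max_{\mathbf Q\in\mathcal T}5^{8h(\mathbf Q)}m(\mathbf Q).$$

**Rounding.** Fix a maximizer $\mathbf Q$. Add a root $0$, and prepend to each path $Q_a$ an edge $0\to s(Q_a)$ with coefficient $\Omega_{s(Q_a)s(Q_a)}^{1/2}$. The edge multiplicities form an integer flow $f$ whose net inflow at every vertex is even.

The edges with odd $f$ therefore form a graph with even degrees. Split this graph into undirected cycles and orient each cycle. Set $z(e)=\pm1$ according to whether $e$ agrees with the orientation of its cycle, and set $z(e)=0$ on all other edges.

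Then $f^\pm=(f\pm z)/2$ are nonnegative integer flows with half the net inflows of $f$. Each decomposes into four paths from the root to $i,j,i',j'$. Deleting the root gives quadruples $\mathbf P^\pm$. On $H$ we have $f\ge2$ and hence $f^\pm\ge1$, so both quadruples have union $H$.

Since $f=f^++f^-$, a vertex on three paths of $\mathbf Q$ lies on two paths of $\mathbf P^+$ or two paths of $\mathbf P^-$. So $h(\mathbf Q)\le\nu(\mathbf P^+)+\nu(\mathbf P^-)$. By Cauchy–Schwarz,

$$5^{8h(\mathbf Q)}m(\mathbf Q)\le\prod_{\pm}\Big(K^{\nu(\mathbf P^\pm)}\,\mathbb E\prod_{a=1}^4w(P_a^\pm)\Big)^{1/2}.$$

Hence one of $\mathbf P^\pm$ satisfies (3). ∎

### Proof of Theorem 3.3

**Part 1.** The forked pairs $(\{k,i\},\{k,j\})$ give $F\ge\binom n3\sigma^4$. A linked quadruple covers $\ell\ge3$ vertices and has between $\ell-1$ and $4\ell$ distinct edges. There are at most $\binom n\ell16^\ell$ such quadruples. Hence

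$$Y\le V^4\sum_{\ell\ge3}\frac{(16K\kappa^4n)^\ell}{\ell!}\sigma^{2\ell-2}\le Cn^3\sigma^4e^{Cn\sigma^2},$$

and Theorem 3.2 applies.

**Part 2.** For $r\le4$ we have $\mathbb E\Gamma_{jk}^{2r}\le\kappa^{r/4}\sigma^{2r}$. So part 1 covers $n\sigma^2\le1$, and the claim is trivial for $n\sigma^4\ge1$. Assume $n\sigma^4<1<n\sigma^2$.

Let $S_1,\dots,S_4$ be independent random sets, each containing every vertex independently with probability $\pi=\sigma^2/\rho$. For every path $P$,

$$\sigma^{2(|P|-1)}=Z_n\Pr[S_1=P].$$

Fix $k\le n/3$. The sets $S_1,S_2$ are disjoint above $k$ with probability at least $(1-\pi^2)^n\ge c$. Given this, the vertices above $k$ remain independent, and each belongs to a given set with probability $\pi/(1+\pi)\ge1/(3n)$. Splitting these vertices into two halves shows that both sets have an element above $k$ with conditional probability at least $c$.

If in addition $k\in S_1\cap S_2$, then the two sets, in one of the two orders, form a forked pair with largest common vertex $k$. Summing over $k$ gives

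$$F\ge cZ_n^2\,n\sigma^4.$$

Next, an edge used by $r\ge2$ paths of a quadruple costs an extra moment factor of at most $\kappa^{r/4}$. Its head is counted by $\nu$, and the multiplicities of the edges with a given head sum to at most four. Thus

$$Y\le V^4Z_n^4\,\mathbb E\big[(K\kappa)^{\nu(\mathbf S)}\mathbf 1\{\mathbf S\text{ is linked}\}\big].$$

If $\mathbf S$ is linked, there is a tree on $\{1,2,3,4\}$ each of whose three edges $ab$ has a witness vertex in $S_a\cap S_b$. Any $e\ge1$ edges of a tree cover at least $e+1$ indices. So witnesses that take $d$ distinct values prescribe at least $3+d$ memberships. Every other vertex independently contributes a factor with mean at most $1+6K\kappa\pi^2$. A union bound gives

$$Y\le CZ_n^4(1+6K\kappa\pi^2)^n\sum_{d=1}^3n^d\pi^{3+d}\le CZ_n^4(n\sigma^4)^3.$$

Therefore $Y/F^2\le Cn\sigma^4$. ∎

### Proof of Theorem 3.4

Let $M_j$ be the symmetric $j\times j$ matrix with zero diagonal and entries $\varepsilon_{ik}$ for $i<k\le j$. Put $\gamma_j=(\Gamma_{jk})_{k<j}$, $y_{ij}=\operatorname{Cov}(X_i,N_j)$ and $y_j=(y_{ij})_{i<j}$. Removing the vertex $j$ from a disjoint pair gives the recursion

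$$M_j=\begin{pmatrix}M_{j-1}&b_j\\b_j^\top&0\end{pmatrix},\qquad b_j=M_{j-1}\gamma_j+y_j.\tag{4}$$

Here $M_{j-1}$ and $y_j$ depend only on the first $j-1$ rows of $\Gamma$. Direct calculation gives

$$\|M_j\|^2=\|M_{j-1}\|^2+2\|b_j\|^2,\qquad \operatorname{tr}M_j^4=\operatorname{tr}M_{j-1}^4+4\|M_{j-1}b_j\|^2+2\|b_j\|^4.\tag{5}$$

**Lemma B.1.** *Let the coefficients be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma\ge1$, and put $\lambda=\mathbb E\log(1+\sigma^2g^2)$. There are $\mu\in(\log\rho,2\lambda)$ and $\theta\in(0,\frac12]$ with the following property. If $M^{(m)}$ arises from a fixed symmetric matrix $M$ by $m$ steps of (4) with $y_j=0$, then*

$$\mathbb E\|M^{(m)}\|^{2\theta}\le2e^{\theta\mu m}\|M\|^{2\theta}.$$

*Proof.* Put $t=\sigma^2$. Let $M\ne0$ have eigenvalues $\alpha_i$, and set $a_i=\alpha_i^2/\|M\|^2$ and $q=\sum a_i^2=\operatorname{tr}M^4/\|M\|^4$. By rotation invariance, $\|M\gamma\|^2=t\|M\|^2G$ with $G=\sum a_ig_i^2$. We have

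$$\mathbb EG=1,\qquad\operatorname{Var}G=2q,\qquad\mathbb E(G-1)^3=8\sum a_i^3\le8q^{3/2}.$$

One step multiplies $\|M\|^2$ by $1+2tG$. We show that this growth is slow when $q$ is large, and that $q$ cannot stay small.

The function $s\mapsto\mathbb E\log(1+s(G-1))$ is concave on $[0,1)$ with derivative zero at $0$, so it is nonincreasing. Since $2t/(1+2t)\ge2/3$, this gives

$$\mathbb E\log(1+2tG)\le\log(1+2t)+\mathbb E\log(1+U),\qquad U=\tfrac23(G-1).$$

For $u>-1$ we have $\log(1+u)\le u-3u^2/(6+4u)$. Indeed, the difference vanishes at $0$ and has derivative $4u^3/((1+u)(6+4u)^2)$. By Cauchy–Schwarz,

$$\mathbb E\log(1+U)\le-\frac{3(\mathbb EU^2)^2}{6\mathbb EU^2+4\mathbb EU^3}\le-\frac{4q}{9+16\sqrt q}.$$

By (5) and $t\ge1$, the next value $q'$ of $q$ is at least $\frac12\big(2G/(1+2G)\big)^2$. Cauchy–Schwarz gives $\mathbb E[G/(1+2G)]\ge1/\mathbb E[G(1+2G)]=1/(3+4q)$. Hence

$$\mathbb E\min(q',\tfrac12)\ge\frac2{(3+4q)^2}.$$

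Define the potential $\Psi=\log\|M\|^2-0.15\min(q,\frac12)$. Its one-step increment satisfies $\mathbb E\Delta\Psi\le\log(1+2t)-J(q)$, where

$$J(q)=\frac{4q}{9+16\sqrt q}-0.15\min(q,\tfrac12)+\frac{0.3}{(3+4q)^2}.$$

We claim that $J\ge0.0324$ on $[0,1]$. The first term is concave, with derivative $4(9+8\sqrt q)/(9+16\sqrt q)^2$.

- On $[0,\frac14]$, bound the last term below by its tangent $\frac1{30}-\frac{4q}{45}$. The result is concave, with endpoint values $\frac1{30}$ and $\frac1{17}-\frac3{80}+\frac1{90}>0.0324$.
- On $[\frac14,\frac12]$, bound the last term below by $0.012$. The result is concave, with endpoint values above $0.033$ and $0.035$.
- On $[\frac12,1]$, we have $J'\ge68/625-2.4/125>0$.

Set $\mu=\log(1+2t)-0.032$, which exceeds $\log\rho$. Since $\mathbb Ee^{|\Delta\Psi|}\le2(1+2t)$, all small $\theta>0$ satisfy

$$\mathbb Ee^{\theta\Delta\Psi}\le1+\theta(\mu-0.0004)+2\theta^2(1+2t)\le e^{\theta\mu},$$

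uniformly in $M$. Iterating proves the moment bound.

It remains to check $\mu<2\lambda$, that is, $\log(1+2t)-2\lambda(t)<0.032$. At $t=1$, the left side is $0.0317\ldots$ by (F3). For $t\ge1$, put $x=t^{-1/2}$. By (F2),

$$t\lambda'(t)=1-x\psi(x)\ge1-\frac{4x}{3x+\sqrt{x^2+8}}\ge\frac1{2+x^2}=\frac t{1+2t}.$$

The last inequality is equivalent to $x^2(5+x^2)^2\le(1+x^2)^2(x^2+8)$, which reduces to $x^2\le1$. So $\log(1+2t)-2\lambda(t)$ is nonincreasing for $t\ge1$. ∎

**Part 1.** We have $y_{ij}=\sum_{P\text{ ends at }i}\Omega_{s(P)j}\Gamma^P$. Orthogonality of distinct paths gives $\mathbb E\|y_j\|^2\le V^2\sum_{i<j}\rho^{i-1}\le V^2Z_j$.

By linearity of (4), $M_n$ is a sum over $j$ of solutions of the recursion without the terms $y$. The $j$th solution starts at time $j$ from a matrix of squared norm $2\|y_j\|^2$. Lemma B.1 and $2\theta\le1$ give

$$\mathbb E\|M_n\|^{2\theta}\le C\sum_{j\le n}e^{\theta\mu(n-j)}\rho^{\theta j}\le Ce^{\theta\mu n}.$$

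Let $v_j=\Sigma_{1j}/\sqrt{\Omega_{11}}$ and $r_j=\sum_{i\le j}v_i^2$. Then $\Sigma\succeq vv^\top$, $r_1\ge1$, and $v_j$ equals $\gamma_j\cdot v_{<j}$ plus a constant. By (F1), given the earlier rows, $r_j/r_{j-1}$ dominates $1+\sigma^2g^2$. For every $\delta>0$, Markov's and Chernoff's inequalities now give

$$\|M_j\|^2\le e^{(\mu+\delta)j}\quad\text{and}\quad r_j\ge e^{(\lambda-\delta)j}\qquad\text{with probability at least }1-Ce^{-cj}.\tag{6}$$

The column $\Sigma_{<i,i}$ equals $\Sigma_{<i,<i}\gamma_i+y_i$, and $\Sigma_{<i,<i}$ has an eigenvalue of at least $r_{i-1}$. Projecting onto the corresponding eigenvector and using (F1) gives

$$\Pr\big[\|\Sigma_{<i,i}\|\le\eta r_{i-1}\big]\le\eta.\tag{7}$$

The formula $R_{ik}=\Sigma_{ik}-A_{ki}\Sigma_{ii}$ makes sense for all $k$, and

$$R_{ik}=\Sigma_{ik}\ \ (k<i),\qquad R_{ii}=0,\qquad R_{ij}=\sum_{k<j}\Gamma_{jk}R_{ik}+y_{ij}\ \ (j>i).\tag{8}$$

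Another application of (F1) gives $\Pr[|R_{n-1,n}|\le\eta^2r_{n-2}]\le2\eta$. Take $\eta=e^{-\delta n}$. Outside an event of probability $Ce^{-cn}$,

$$\sum_{i<j}R_{ij}^2\ge ce^{(2\lambda-6\delta)n},\qquad\sum_{i<j}\varepsilon_{ij}^2\le e^{(\mu+\delta)n}.$$

Choosing $7\delta<2\lambda-\mu$ proves part 1.

**Part 2.** By (5), $\mathbb E\|M_j\|^2\le(1+2\sigma^2)\mathbb E\|M_{j-1}\|^2+2V^2Z_j$. So the first bound in (6) holds with $\mu=\log(1+2\sigma^2)$.

By (F4), $r_j/r_{j-1}$ conditionally dominates $\sigma^2U^2/(8L^2)$, where $U$ is uniform on $[0,1]$. So the second bound in (6) holds with $\lambda=\log(\sigma^2/(8L^2))-2$. Fact (F4) also gives both small-ball estimates of part 1, up to a constant. For large $\sigma$ we have $\mu<2\lambda$, and we conclude as before.

**Part 3.** Now let $v$ be the first column of $A$, and redefine $r_j$ accordingly. Since $\Sigma\succeq AA^\top\succeq vv^\top$, the bounds (6) and (7) still hold. The ratios $v_j^2/r_{j-1}$ are i.i.d. copies of $\sigma^2g^2$. Write $U\lesssim U'$ if $U/U'$ is bounded in probability, uniformly in $n$, $\Omega$ and all indices.

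Fix $i<j$, and define

$$\tau^2=\sum_{l>i}A_{jl}^2\ge1,\qquad\mathbf g=\frac1{\sigma\tau}\sum_{l>i}A_{jl}(\Gamma_{l1},\dots,\Gamma_{li}).$$

Condition on the first $i$ rows of $\Gamma$ and on all $\Gamma_{lk}$ with $k>i$. Then $\mathbf g$ is a standard Gaussian vector. Any sequence satisfying $z_l=\sum_k\Gamma_{lk}z_k+x_l$ for $l>i$ obeys

$$z_j=\sigma\tau\,\mathbf g\cdot z_{\le i}+\sum_{l>i}A_{jl}x_l.\tag{9}$$

This applies to the first $i$ columns of $A$, with $x=0$. By (4) and (8), it also applies to the $i$th rows of $M_n$ and $R$, with $x_l=y_{il}$. In that case the last sum equals $\operatorname{Cov}(X_i,\sum_{l>i}A_{jl}N_l)$. It is fixed by the conditioning, and its square is at most $V\tau^2\Sigma_{ii}$. Thus there are conditionally standard normal, possibly correlated, variables $g_1,g_2,g_3$ with

$$v_j=\sigma\tau\sqrt{r_i}\,g_1,\qquad A_{ji}=\sigma\tau g_2,\qquad\varepsilon_{ij}^2\le2\tau^2\big(\sigma^2\|M_i\|^2g_3^2+V\Sigma_{ii}\big).$$

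*Bivariate terms.* Hölder's inequality gives $\mathbb E|A_{ji}/v_j|^{1/2}\le C\,\mathbb Er_i^{-1/4}\le Ce^{-ci}$, and also $\mathbb E|v_j|^{-1/2}\le C$. Since $\Sigma_{jj}\le V\sum_{i\le j}A_{ji}^2$, it follows that $\mathbb E(\Sigma_{jj}/v_j^2)^{1/4}\le C$. For $2\le i<j$ we obtain

$$\Sigma_{ii}\lesssim v_i^2\lesssim r_{i-1},\qquad\Sigma_{jj}\lesssim v_j^2\lesssim\tau^2r_{i-1}.$$

By (7)–(9) and (F1), $R_{ij}^2\gtrsim\tau^2r_{i-1}^2$. Hence $R_{ij}^2/(\Sigma_{ii}\Sigma_{jj})\gtrsim1$. Applying Markov's inequality to the number of small terms gives

$$\sum_{i<j}\frac{R_{ij}^2}{\Sigma_{ii}\Sigma_{jj}}\gtrsim n^2.$$

*Multivariate terms.* For $0<\delta<1/2$, we have $\Sigma_{jj}\ge\tau^2+v_j^2\ge\tau^2(r_ig_1^2)^{1-\delta}$. Together with $\Sigma_{ii}\ge v_i^2$, this gives

$$\frac{\varepsilon_{ij}^2}{\Sigma_{ii}\Sigma_{jj}}\le C\beta_i\zeta_{ij},\qquad\beta_i=\frac{1+\|M_i\|^2/v_i^2}{r_i^{1-\delta}},\qquad\zeta_{ij}=\frac{1+g_3^2}{|g_1|^{2(1-\delta)}}.$$

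Outside an event of probability $Ce^{-ci}$, both (6) at time $i$ and $v_i^2\ge e^{(\lambda-2\delta)i}$ hold. Since $\mu<2\lambda$, a union bound gives $\max_ie^{ci}\beta_i\lesssim1$ for small $\delta$ and $c$.

Choose $\frac12<s<\frac1{2(1-\delta)}$. By Hölder's inequality, $\mathbb E\zeta_{ij}^s\le C$. Since $s<1$, this gives $\mathbb E(\sum_{i<j}e^{-ci}\zeta_{ij})^s\le Cn$. Therefore

$$\sum_{i<j}\frac{\varepsilon_{ij}^2}{\Sigma_{ii}\Sigma_{jj}}\lesssim n^{1/s}=o(n^2),$$

which proves part 3. ∎

### Proof of Theorem 4.1

Sufficiency follows from Theorem 3.3(2). For necessity, write $\sigma=\sigma_n$. Pass to a subsequence on which either $n^3\sigma^4$ is bounded or $n\sigma^4\to t\in(0,\infty)$.

We show that $\liminf\Pr[\operatorname{comp}<0]>0$ when all entries of $\Omega$ equal one. This suffices by Fatou's lemma: for each $n$, the score is continuous in $\Omega$, and this matrix is a limit of positive definite correlation matrices.

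**Case 1: $n^3\sigma^4$ is bounded.** Put $W=\binom n3\sigma^4$. Separating the monomials of degree two gives

$$\operatorname{comp}=2\sum_kU_k+T,\qquad U_k=\sum_{i,j:\,k<i<j}\Gamma_{ik}\Gamma_{jk},$$

where all monomials of $T$ have degree at least three.

Only linked tuples that use each of their edges at least twice contribute to the mean and variance of $T$. We count them by their number $\ell$ of vertices. Since $n\sigma^2\to0$,

$$|\mathbb ET|\le\sum_{\ell\ge3}(Cn)^\ell\sigma^{2\ell-2}=O(W),\qquad\operatorname{Var}T\le\sum_{\ell\ge3}(Cn)^\ell\sigma^{\max(6,2\ell-2)}=o(W).$$

The $U_k$ are independent and centered, with total variance $W$. By (F5), $\sum_k\mathbb EU_k^4=O(n^5\sigma^8)=o(W^2)$. Lyapunov's central limit theorem shows that $\sum_kU_k/\sqrt W$ is asymptotically standard normal. Since $W$ is bounded, $T/\sqrt W\le C$ with probability tending to one. The claim follows.

**Case 2: $n\sigma^4\to t$.** Here $\Sigma=vv^\top$, with $v_j=\gamma_j\cdot v_{<j}+1$. Put $u_j=\sigma^{-2}+\sum_{i\le j}v_i^2$. Then $u_0=Z_0$ and

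$$u_j=u_{j-1}(1+\sigma^2\zeta_j^2),\qquad\zeta_j=\sqrt{1-\delta_j}\,g_j+\sqrt{\delta_j},\qquad\delta_j=\frac1{\sigma^2u_{j-1}},$$

with independent $g_j$.

Given the earlier rows, $\zeta_j^2$ has mean one and bounded moments of every order. Hence $\mathbb Eu_j^k\le C_kZ_j^k$ for each integer $k\ge1$. Moreover,

$$\log(u_j/Z_j)=\sigma^2\sum_{i\le j}(\zeta_i^2-1)+O\Big(\sigma^4\sum_{i\le j}(1+\zeta_i^4)\Big)$$

is bounded in probability.

The variable $\Sigma_{ii}=\sigma^2u_{i-1}\zeta_i^2$ is independent of $A_{ji}$, and $\sum_{j>i}\mathbb EA_{ji}^2\le\rho^{n-i}$. Thus

$$\mathbb E\sum_{i<j}A_{ji}^2\Sigma_{ii}^2\le C\sigma^4\sum_iZ_i^2\rho^{n-i}\le C\sigma^2Z_n^2.$$

Define $D_j=\|M_j\|^4-\operatorname{tr}M_j^4\ge0$. From $R_{ij}^2\le2\Sigma_{ij}^2+2A_{ji}^2\Sigma_{ii}^2$ we get

$$\operatorname{comp}\le u_n^2-\tfrac12\sqrt{D_n}+o_P(Z_n^2).\tag{10}$$

By (5),

$$D_j=D_{j-1}+4b_j^\top\big(\|M_{j-1}\|^2I-M_{j-1}^2\big)b_j+2\|b_j\|^4.\tag{11}$$

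*The first half of the rows.* Let $m=\lfloor n/2\rfloor$. Distinct disjoint pairs are orthogonal, so

$$\mathbb E\varepsilon_{ij}^2=(1+2\sigma^2)^{i-1}\rho^{j-i-1}\ge c\rho^{i+j}.$$

Hence $\mathbb E\|b_j\|^2\ge c\sigma^2Z_j^2$ for $j\ge n/4$. For these $j$, (11) gives

$$\mathbb ED_j\ge(1+4\sigma^2)\mathbb ED_{j-1}+c\sigma^4Z_j^4.$$

Since $1+4\sigma^2\ge\rho^4e^{-C\sigma^4}$, iterating yields $\mathbb ED_m\ge cZ_m^4$.

Every monomial in (1) now has coefficient one, and products of these monomials have nonnegative means. Since $\varepsilon_{ij}$ is a partial sum of (1),

$$\mathbb ED_m^2\le\mathbb E\|M_m\|^8\le\mathbb Eu_m^8\le CZ_m^8.$$

By the Paley–Zygmund inequality and the tightness of $\log(u_m/Z_m)$, suitable constants make the event

$$\mathcal E=\{D_m\ge cZ_m^4,\ \ cZ_m\le u_m\le CZ_m\}$$

have probability bounded away from zero.

*The second half of the rows.* Condition on any outcome of the first $m$ rows in $\mathcal E$. All estimates below are uniform in this outcome.

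For $j>m$ we have $\delta_j\le C\rho^{-m}\le Ce^{-c\sqrt n}$. So replacing $\zeta_j$ by $g_j$ changes $\log u_n$ by $o_P(1)$. By the central limit theorem, $\log(u_n/Z_n)-\log(u_m/Z_m)$ converges in law to $\mathcal N(-t/2,t)$. For each fixed $x\ge1$, with $C$ independent of $x$,

$$\liminf\Pr[u_n\le e^{-x}Z_n]\ge e^{-x^2/(2t)-Cx}.\tag{12}$$

Let $\alpha_i$ be the eigenvalues of $M_{j-1}$. By (11) and (F1), given the earlier rows, $D_j/D_{j-1}$ dominates $1+4\sigma^2G$, where

$$G=\sum_ia_ig_i^2,\qquad a_i=\frac{\alpha_i^2(\|M_{j-1}\|^2-\alpha_i^2)}{D_{j-1}}.$$

Since $D_{j-1}=\sum_{k\ne l}\alpha_k^2\alpha_l^2$, we have $\sum a_i=1$ and $a_i\le\frac12$. Thus $\mathbb EG=1$ and $\mathbb EG^2\le2$. For fixed $\theta>0$, Taylor's theorem gives

$$\rho^{4\theta}\,\mathbb E(1+4\sigma^2G)^{-\theta}\le\rho^{4\theta}\big(1-4\theta\sigma^2+16\theta(\theta+1)\sigma^4\big)=e^{(8\theta^2+14\theta)\sigma^4+O(\sigma^6)}.$$

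Multiply over $m<j\le n$ and apply Markov's inequality with $\theta=x/(2t)$. This yields

$$\limsup\Pr[D_n\le16e^{-4x}Z_n^4]\le(Ce^{-4x})^\theta e^{(4\theta^2+7\theta)t}\le e^{-x^2/t+Cx}.\tag{13}$$

For a large fixed $x$, the bound in (12) exceeds the bound in (13). So with probability bounded away from zero, both $u_n^2\le e^{-2x}Z_n^2$ and $\frac12\sqrt{D_n}\ge2e^{-2x}Z_n^2$ hold. Together with (10), this proves the claim. ∎

### Proof of Proposition 4.2

Let $\Omega$ have unit diagonal, $\Omega_{12}=\Omega_{13}=\frac12$ and $\Omega_{23}=0$. This matrix is positive definite. Let $x=\Gamma_{21}$ and $y=\Gamma_{31}$ be independent and uniform on $\{\pm\frac12\}$, and first set $\Gamma_{32}=0$.

Only the pair $(2,3)$ contributes to the score, with $B_{23}=xy$ and $\varepsilon_{23}=(x+y)/2$. Hence

$$\operatorname{comp}^{\rm std}=\frac{xy(xy+x+y)}{(1+x+x^2)(1+y+y^2)}.$$

Its four equally likely values are $\frac5{49},\frac1{21},\frac1{21},-\frac13$, with mean $-\frac5{147}$.

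For $m$ independent copies of this model the standardized scores add. By the law of large numbers, their sum is negative with probability tending to one.

Finally, replace every zero coefficient below the diagonal by an independent variable that is uniform on $\{\pm\eta_m\}$. Then Assumption 2.2 holds. By continuity, both conclusions persist if $\eta_m>0$ is small enough. ∎
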